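# The Cost of Memory in the Hanson–Wright Inequality for Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for kernel estimators of nonlinear vector autoregressions rest on a quadratic form in the noise whose matrix is generated by that same noise. We determine how much this feedback can weaken the Hanson–Wright inequality. Consider $n$ transitions of a $d$-dimensional model with $p$ lags, dynamics bounded by $M$, and independent Gaussian noise of variance $\sigma^2$. Put $m=\min\{n,\lceil dp\log(e+M/\sigma)\rceil\}$. In the worst case over dynamics and positive semidefinite kernels, the constant in the inequality has exact order $(m\log(en/m))^{1/4}$. For kernels that are only symmetric, the exact order is $m^{1/2}$. Both statements hold for failure probabilities down to order $1/(dn)$, provided that $n\ge 2p$ and that $M/\sigma$ and $m/\log^3(edn)$ exceed an absolute constant. The upper bounds use no mixing coefficient, smoothness or Mercer expansion. The lower bounds use dynamics and kernels constructed for the purpose.

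## 1 Introduction

In a regression with exogenous predictors, one can condition on the design and treat the kernel matrix as fixed. A time series does not allow this, because each error enters later predictors. One may still hope that the concentration inequalities for fixed matrices remain true. We show that the Hanson–Wright inequality does not, and we find the order of the loss.

*Nonlinear vector autoregression:* Düker and Waterbury (2025) study kernel ridge regression for the $\mathbb R^d$-valued model

$$X_t=g(X_{t-1},\dots,X_{t-p})+\varepsilon_t \tag{1.1}$$

with bounded $g$. Their main tool is a tail bound for $\eta'\mathcal K\eta$, where $\eta$ stacks the errors and $\mathcal K$ is the empirical kernel matrix. They judge this bound against what holds for a deterministic matrix. They also note that, with exogenous predictors, a conditional Hanson–Wright inequality can take its place. For $\eta\sim\mathcal N(0,\sigma^2I)$ and a deterministic symmetric $\mathcal K$, that inequality reads

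$$\mathbb P\Big(\big|\sigma^{-2}\eta'\mathcal K\eta-\operatorname{tr}\mathcal K\big|>2\sqrt u\,\|\mathcal K\|+2u\|\mathcal K\|_{\rm op}\Big)\le 2e^{-u}, \tag{1.2}$$

where $\|\cdot\|$ is the Frobenius norm.

The bound of Düker and Waterbury controls the size of the form. The natural strengthening is (1.2) itself, which controls its fluctuation: with $n$ transitions, the Frobenius norm can be of order $\sqrt n$ while the trace is of order $n$. We ask by what factor the deviation in (1.2) must be enlarged under (1.1). With $M$ a bound on $g$, the answer depends on the *memory*

$$m\doteq\min\{n,\lceil\mathcal I\rceil\},\qquad \mathcal I\doteq dp\log(e+M/\sigma). \tag{1.3}$$

Suppose that the noise is Gaussian, that $n\ge2p$, and that $M/\sigma$ and $m/\log^3(edn)$ exceed an absolute constant. Over the range $1\le u\le\log(edn)$, the worst-case factor is then of exact order

$$\big(m\log(en/m)\big)^{1/4}\ \text{ for positive semidefinite kernels},\qquad m^{1/2}\ \text{ for symmetric kernels}.$$

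These orders arise as follows. A state that remembers the signs of $k$ past noise sums can align new features with all of them, which gains a factor $\sqrt k$. For a positive semidefinite kernel, features aligned with the same past are correlated with one another. This enlarges the Frobenius norm and reduces the gain to $k^{1/4}$. The logarithm comes from dividing the memory among $\log(en/m)$ time scales. Their effects add linearly in the form, but only in squares in the Frobenius norm.

*Literature review:* For deterministic matrices, see Hanson and Wright (1971), Rudelson and Vershynin (2013), and, for sharp constants, Skórski (2026). Giné, Latała and Zinn (2000) treat U-statistics of independent data. Under dependence, the closest upper bounds are those of Shen, Han and Witten (2020) for smooth kernels of mixing sequences, and of Duchemin, De Castro and Lacour (2023) for bounded kernels of uniformly ergodic chains. Their constants depend on the mixing properties of the process, and their bounds are not expressed through the norm of the realized matrix.

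The closest lower bounds are those of Lattimore (2023) and Hu and Simchi-Levi (2026). They show that adaptive designs inflate the normalized error of a regression estimate, and the idea of steering features by past residuals is already present there. Their designs may use the whole past, and they concern a different statistic. We know of no earlier result that identifies the loss in (1.2) as a function of memory.

Several of our tools are borrowed. Lemma 4.1 is a two-sided Gaussian form of the method of mixtures (Abbasi-Yadkori, Pál and Szepesvári, 2011). Lemma 4.2 is the $p$-step version of the reverse Doeblin condition of Duchemin et al. (2023), used as max-information is used by Dwork et al. (2015). Lemma 4.3 is related to the online decorrelation of Deshpande et al. (2018). Section 5.2 uses the partition device of Christ and Kiselev (2001), and Section 6 uses random coding (Shannon, 1948).

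*Outline of the paper:* Section 2 fixes the setting. Section 3 states and discusses the results and gives an elementary example. Section 4 collects tools, and Section 5 contains the main proofs. Section 6 shows how (1.1) can simulate a finite automaton.

*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. We write $\|\cdot\|$ for Euclidean, Hilbert and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_4$ for the $L^4(\mathbb P)$ norm. The operator $v\otimes v$ maps $x$ to $\langle v,x\rangle v$, and $\preceq$ is the semidefinite order. For index sets $B,B^+$, the submatrix $A_{B^+B}$ has rows $B^+$ and columns $B$, and $A_B\doteq A_{BB}$. We set $\operatorname{sgn}0=0$.

## 2 Preliminaries

### 2.1 The quadratic form

We index the transitions of (1.1) by $t=1,\dots,n$, so that $n=T-p$ in the notation of Düker and Waterbury. The state is $Y_t\doteq(X_t',\dots,X_{t-p+1}')'$. The initial state $Y_0$ is independent of $\{\varepsilon_t\}_{t\ge1}$ and may have any law, including the stationary one. Let $\mathcal F_t$ be generated by $Y_0,\varepsilon_1,\dots,\varepsilon_t$.

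For kernels $K_1,\dots,K_d:\mathbb R^{dp}\times\mathbb R^{dp}\to\mathbb R$, put

$$A_i\doteq[K_i(Y_{s-1},Y_{t-1})]_{s,t\le n},\qquad \mathcal K\doteq\operatorname{diag}(A_1,\dots,A_d).$$

Let $\eta$ stack the vectors $\eta_i\doteq(\varepsilon_{i,1},\dots,\varepsilon_{i,n})'$. We study

$$\Delta\doteq\sigma^{-2}\eta'\mathcal K\eta-\operatorname{tr}\mathcal K .$$

Throughout, $m$ and $\mathcal I$ are as in (1.3), and $J\doteq\log(en/m)\ge1$.

### 2.2 Assumptions

**Assumption G.1** (Bounded dynamics). The function $g$ is Borel, and $|g_i(y)|\le M$ for all $i$ and $y$.

**Assumption K.1** (Symmetric kernels). Each $K_i$ is Borel and symmetric.

**Assumption K.2** (Positive semidefinite kernels). Assumption K.1 holds, and each $K_i$ is positive semidefinite.

**Assumption N.1** (Gaussian noise). The $\varepsilon_t$ are independent with law $\mathcal N(0,\sigma^2I_d)$.

Rescaling the process reduces every statement to the case $\sigma=1$, which we assume in all proofs.

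## 3 Limits of concentration for kernel matrices

### 3.1 Main results

We begin with the lower bounds.

**Theorem 3.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose Assumption N.1, $M\ge C_0\sigma$, $n\ge2p$ and $m\ge C_0\log^2(en)$. Take $K_2=\dots=K_d=0$.*

*(a) There are a function $g$ satisfying Assumption G.1, a bounded positive semidefinite kernel $K_1$ of finite rank, and $F>0$ such that, for every law of $Y_0$,*

$$\mathbb P\big(|\Delta|\ge c(mJ)^{1/4}F,\ \|\mathcal K\|\le F\big)\ge c.$$

*(b) There are a function $g$ satisfying Assumption G.1 and a symmetric kernel $K_1$ with values in $\{-1,0,1\}$, so that $\|\mathcal K\|\le n$, such that, for every law of $Y_0$,*

$$\mathbb P\big(|\Delta|\ge c\,m^{1/2}n\big)\ge c.$$

The upper bounds hold for all values of the parameters.

**Theorem 3.2.** *Suppose Assumptions G.1 and N.1. Let $F>0$, $u\ge1$ and $w\doteq u+\log(edn)$. Then*

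$$\mathbb P\big(|\Delta|>C\sqrt u\,\Lambda(w)F,\ \|\mathcal K\|\le F\big)\le3e^{-u},$$

*where one may take*

$$\Lambda(w)\doteq\begin{cases}(mJ)^{1/4}+(Jw)^{1/2}&\text{under Assumption K.2},\\ (m+w)^{1/2}&\text{under Assumption K.1}.\end{cases} \tag{3.1}$$

To combine the two theorems, fix $n,d,p,M,\sigma$ and suppose Assumption N.1. Let $\mathcal C_{\rm psd}$ be the infimum of those $\mathcal C$ for which

$$\mathbb P\big(|\Delta|>\mathcal C(\sqrt u\,F+ub),\ \|\mathcal K\|\le F,\ \|\mathcal K\|_{\rm op}\le b\big)\le3e^{-u} \tag{3.2}$$

holds for all $F,b>0$, all $1\le u\le\log(edn)$, all laws of $Y_0$, and all dynamics and kernels satisfying Assumptions G.1 and K.2. Define $\mathcal C_{\rm sym}$ in the same way, with K.1 in place of K.2. With exogenous predictors, (1.2) would bound both constants by $2$.

**Corollary 3.3.** *There is an absolute constant $C_0$ such that, if $M\ge C_0\sigma$, $n\ge2p$ and $m\ge C_0\log^3(edn)$, then*

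$$\mathcal C_{\rm psd}\asymp\big(m\log(en/m)\big)^{1/4},\qquad\mathcal C_{\rm sym}\asymp m^{1/2}.$$

*Constants:* The dynamics enter Theorem 3.2 only through $\log(e+M/\sigma)$, however slowly the chain mixes. The constant $C_0$ given by our proof is large, and we have not optimized it.

*Rate of convergence:* Suppose Assumptions K.2 and N.1 and $\sum_iK_i(y,y)\le\kappa^2$ for all $y$. Lemma 4.1(b) gives

$$n^{-2}\eta'\mathcal K\eta\le\sigma^2\kappa^2(2+6u)/n \tag{3.3}$$

with probability at least $1-e^{-u}$. This is a standard martingale bound; compare Pinelis (1994). It shows that the rate in Theorems 3.2 and 3.3 of Düker and Waterbury (2025) needs no condition on eigenfunctions when the noise is Gaussian. The size of the form therefore obeys the same bound as for a fixed matrix. Corollary 3.3 shows that the analogy ends once the form is centered, even for bounded kernels with a finite Mercer representation.

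*Connection to U-statistics:* Düker and Waterbury point out that their argument excludes kernels without a Mercer representation. Take $d=1$ and any symmetric kernel bounded by one. Theorem 3.2 with $F=n$ gives $n^{-2}|\Delta|\le C\sqrt{u(m+w)}/n$. Their rate thus extends to such kernels, up to logarithms, for fixed $p$ and $M/\sigma$. In contrast to (3.3), the constant must now grow with the memory, by Theorem 3.1(b).

*Scope:* The dynamics and kernels of Theorem 3.1 are discontinuous and depend on $n,d,p,M,\sigma$. We do not claim that a given kernel, such as the Gaussian one, attains the loss. Theorem 3.2 holds for all $u\ge1$, but we do not determine the best constant in the two-norm form (3.2) for unrestricted $u$.

### 3.2 Example: white noise

The fourth root already appears when $g=0$, because the lags themselves store past errors.

**Theorem 3.4.** *Let $d=1$, $\sigma=1$, and let $\{X_t\}_{t\in\mathbb Z}$ be independent standard normal variables. Suppose $p\to\infty$ and $p/n\to0$. There are positive semidefinite kernels of finite rank, depending on $n$ and bounded by $2$, for which*

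$$\frac{\|\mathcal K\|^2}{n}\to\frac53\ \text{ in probability},\qquad\frac{\Delta}{p^{1/4}\sqrt n}\Rightarrow\mathcal N(0,8/\pi).$$

*Proof:* Partition $\mathbb R$ into $n^3$ intervals of equal Gaussian measure and assign orthonormal vectors to them. Let $f(x)$ be the vector assigned to the interval containing $x$. Put $K_1(y,\tilde y)=\langle v(y),v(\tilde y)\rangle$, where

$$v(y)\doteq f(y_1)+p^{-3/4}\sum_{j=1}^{p-1}\operatorname{sgn}(y_j)f(y_{j+1})$$

if the coordinates of $y$ lie in distinct intervals, and $v(y)\doteq0$ otherwise.

With probability at least $1-2/n$, the variables $X_{1-p},\dots,X_{n-1}$ lie in distinct intervals. On this event $\mathcal K$ equals the symmetric matrix $A$ with $A_{tt}=1+(p-1)p^{-3/2}$,

$$A_{st}=p^{-3/4}\operatorname{sgn}(X_s)+p^{-3/2}\big(p-1-(t-s)\big),\qquad 0<t-s<p,$$

and $A_{st}=0$ for $|t-s|\ge p$. Summing squares gives $\|A\|^2=(5/3+o(1))n$.

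In the centered form of $A$, the deterministic parts of the entries contribute variance $O(n)$. What remains is

$$2p^{-3/4}\sum_{1\le s<t\le n,\ t-s<p}|X_s|X_t .$$

Replacing $|X_s|$ by its mean $\sqrt{2/\pi}$ changes this by a martingale of variance $O(np^{-1/2})$. The resulting sum is centered Gaussian with variance $(8/\pi+o(1))n\sqrt p$. ∎

Deleting the diagonal changes $\Delta$ by $O_{\mathbb P}(\sqrt n)$ and decreases $\|\mathcal K\|$. So for these kernels the off-diagonal form divided by its Frobenius norm, a statistic of the kind used in specification testing (Zheng, 1996), is not tight under the correct model.

## 4 Auxiliary results

### 4.1 Predictable matrices

Let $\{\mathcal G_t\}$ be a filtration. Let $\xi=(\xi_1,\dots,\xi_N)'$, where $\xi_t$ is standard normal, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. A symmetric random matrix $A$ is *predictable* if $A_{st}$ is $\mathcal G_{t-1}$-measurable whenever $s\le t$. Each $A_i$ is predictable for $\xi=\eta_i$. So is $\mathcal K$ for $\xi=\eta$, once the indices $(t,i)$ are ordered lexicographically.

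**Lemma 4.1.** *Let $A$ be predictable and $u,R,b>0$.*

*(a)* $\ \mathbb P\big(|\xi'A\xi-\operatorname{tr}A|>4\sqrt uR,\ \|A\xi\|\le R,\ 2\sqrt u\|A\|_{\rm op}\le R\big)\le2e^{-u}$.

*(b) If $A\succeq0$, then* $\ \mathbb P\big(\xi'A\xi>2\operatorname{tr}A+6bu,\ \|A\|_{\rm op}\le b\mid\mathcal G_0\big)\le e^{-u}$.

*Proof:* Fix $\theta\in\mathbb R$, and let $A^{(t)}$ be the leading $t\times t$ submatrix. Set all rows and columns to zero from the first $t$ at which $|\theta|\|A^{(t)}\|_{\rm op}>1/2$. This preserves predictability and leaves $A$ unchanged on $\{|\theta|\|A\|_{\rm op}\le1/2\}$.

Let $L_t$ be the ratio of the $\mathcal N(0,I+\theta A^{(t)})$ density to the $\mathcal N(0,I)$ density at $(\xi_1,\dots,\xi_t)$. Given $\mathcal G_{t-1}$, the matrix $A^{(t)}$ is fixed, and integrating over $\xi_t$ takes a marginal of the first density. Hence $L_t$ is a martingale with $L_0=1$. By Markov's inequality, with conditional probability at least $1-e^{-u}$,

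$$\theta\,\xi'A(I+\theta A)^{-1}\xi\le\log\det(I+\theta A)+2u\le\theta\operatorname{tr}A+2u .$$

The left side is at least $\theta\xi'A\xi-2\theta^2\|A\xi\|^2$, so $\theta=\pm\sqrt u/R$ gives (a). For (b), take $\theta=1/(2b)$ and use $A(I+\theta A)^{-1}\succeq\frac23A$. ∎

Applying (b) to the powers of two in $[1/(2n),4]$ shows the following for predictable $A\succeq0$. Outside an event of probability at most $C\log(en)e^{-u}$,

$$\|A\|_{\rm op}\le4\quad\Longrightarrow\quad\xi'A\xi\le2\operatorname{tr}A+12u\big(\|A\|_{\rm op}+1/n\big). \tag{4.1}$$

### 4.2 Decoupling past and future

For $0\le t_0\le n-p$, put

$$\Xi^-\doteq(Y_0,\varepsilon_1,\dots,\varepsilon_{t_0}),\qquad\Xi^+\doteq(Y_{t_0+p},\varepsilon_{t_0+p+1},\dots,\varepsilon_n).$$

The states up to time $t_0$ are functions of $\Xi^-$. Those from time $t_0+p$ onward are functions of $\Xi^+$.

**Lemma 4.2.** *Under Assumptions G.1 and N.1, the law of $(\Xi^-,\Xi^+)$ is at most $e^{\mathcal I}\,\widetilde{\mathbb P}$, where $\widetilde{\mathbb P}$ is a product probability measure whose first marginal is the law of $\Xi^-$.*

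*Proof:* Let $\varphi$ be the standard normal density. Given $\Xi^-$, the density of $Y_{t_0+p}$ is a product of $dp$ factors $\varphi(x-a)$ with $|a|\le M$. Each factor is at most $\sup_{|a|\le M}\varphi(x-a)$, whose integral is $1+2M/\sqrt{2\pi}\le e+M$. The later errors are independent of $(\Xi^-,Y_{t_0+p})$. ∎

### 4.3 Abstract estimates

We use two standard trace inequalities (Carlen, 2010). Let $f\ge0$ be convex on $[0,\infty)$ with continuous derivative $\dot f$, and let $A,V,W\succeq0$ be matrices. For orthonormal vectors $x_l$,

$$\sum_lf(x_l'Ax_l)\le\operatorname{tr}f(A),\qquad\operatorname{tr}\big(\dot f(V)(W-V)\big)\le\operatorname{tr}f(W)-\operatorname{tr}f(V). \tag{4.2}$$

For $\rho>0$, let $\chi_\rho(x)\doteq x^3/(x+\rho)^2$. Its second derivative is $6\rho^2x/(x+\rho)^4$, so it is convex on $[0,\infty)$.

The next lemma separates small from large eigenvalues without looking into the future.

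**Lemma 4.3.** *Let $v_1,\dots,v_N$ be vectors in a Hilbert space with Gram matrix $A$. Put*

$$V_t\doteq\sum_{s\le t}v_s\otimes v_s,\qquad v_t^\flat\doteq\rho(V_t+\rho I)^{-1}v_t,\qquad v_t^\sharp\doteq v_t-v_t^\flat.$$

*Then*

$$\sum_tv_t^\flat\otimes v_t^\flat\preceq\rho I,\qquad\sum_tv_t^\flat\otimes v_t^\flat\preceq V_N,\qquad\sum_tv_t^\sharp\otimes v_t^\sharp\preceq4V_N,\qquad\sum_t\|v_t^\sharp\|^2\le4\operatorname{tr}\chi_\rho(A).$$

*Proof:* Work in the span of the $v_t$. Let $R_t=(V_t+\rho I)^{-1}$ and $h_t=\langle v_t,R_{t-1}v_t\rangle\le\|v_t\|^2/\rho$. The Sherman–Morrison formula gives

$$R_tv_t=\frac{R_{t-1}v_t}{1+h_t},\qquad R_{t-1}-R_t=(1+h_t)\,R_tv_t\otimes R_tv_t.$$

Summing the second identity yields $\sum_tv_t^\flat\otimes v_t^\flat\preceq\rho^2(R_0-R_N)=\rho V_NR_N$. This implies the first two claims. The third follows from $v_t^\sharp\otimes v_t^\sharp\preceq2v_t\otimes v_t+2v_t^\flat\otimes v_t^\flat$.

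By the first identity, $v_t^\sharp=(V_{t-1}R_{t-1}v_t+h_tv_t)/(1+h_t)$. With the increasing function $\psi(x)=x^2/(x+\rho)^2$, this gives

$$\|v_t^\sharp\|^2\le2\langle v_t,\psi(V_{t-1})v_t\rangle+2\chi_\rho(A_{tt}).$$

The function $f(x)=\int_0^x\psi$ is convex and at most $\chi_\rho(x)$. By the second inequality in (4.2), $\sum_t\langle v_t,\psi(V_{t-1})v_t\rangle\le\operatorname{tr}f(V_N)\le\operatorname{tr}\chi_\rho(A)$. By the first, $\sum_t\chi_\rho(A_{tt})\le\operatorname{tr}\chi_\rho(A)$. ∎

**Lemma 4.4.** *Let $A$ be predictable of size $N\le n$, and put $Z_t\doteq\sum_{s<t}A_{st}\xi_s$. Let $\beta>0$. Suppose that $\|Z_t\|_4+\|A_{tt}\|_4\le C\beta$ for all $t$, and that $\sum_t|\mathbb EZ_t|\ge cn\beta$. Then, for some $c_*>0$ depending only on $c$ and $C$,*

$$\mathbb P\big(|\xi'A\xi-\operatorname{tr}A|\ge c_*\beta\sqrt n\big)\ge c_*.$$

*Proof:* The centered form is the sum of the martingale differences $2\xi_tZ_t+A_{tt}(\xi_t^2-1)$. Its second moment is at least $4\sum_t(\mathbb EZ_t)^2\ge4c^2n\beta^2$. By the Burkholder and Minkowski inequalities, its $L^4$ norm is $O(\beta\sqrt n)$. Apply the Paley–Zygmund inequality to its square. ∎

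## 5 Proofs of main results

### 5.1 Proofs of results in Section 3.1

An *automaton* is a finite set $\mathcal Z$ together with a transition map $\delta:\mathcal Z\times\{-1,0,1\}\to\mathcal Z$. Lemma 6.1 shows that (1.1) can run any automaton with $\log|\mathcal Z|\le c_1\mathcal I$ on the inputs $\operatorname{sgn}\varepsilon_{1,t}$.

**Proof of Theorem 3.1.**

*Step 1: The automaton.* Let $\alpha\le1/(32e)$ be a small absolute constant, and let $C_0\ge1/\alpha$. Put $k=\lceil\alpha m/J\rceil$ in case (a) and $k=\lceil\alpha m\rceil$ in case (b). In both cases the number being rounded is at least one. Let $h$ be the largest integer with $n_0\doteq k2^{h+1}\le n/4$. Then $n<8n_0$ and $2^h>n/(16k)\ge en/m$, so $h\ge J$.

We use the levels $j=1,\dots,h$ in case (a), and the single level $j=h$ in case (b). The state contains a clock in $\{0,\dots,n_0-1\}$. The clock gives the position of the next input and advances by one modulo $n_0$. At level $j$, cut the clock range into *cells* of length $2^j$, and group these into *blocks* of $2k$ consecutive cells.

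For each level, the state also contains a counter, truncated to $[-n,n]$, and registers $s_{j,1},\dots,s_{j,k}\in\{-1,0,1\}$. The counter sums the inputs and is reset after each cell. When the $l$th cell of a block ends and $l\le k$, the sign of the counter is first stored in $s_{j,l}$.

In case (a), $2^h\le n/k\le e^{2J}/\alpha$, so $kh\le C\alpha\log(1/\alpha)m$. Hence, in both cases,

$$\log|\mathcal Z|\le C\alpha\log(1/\alpha)\,m+C\log^2(en).$$

Since $m\le2\mathcal I$, this is at most $c_1\mathcal I$ if we first fix $\alpha$ small and then take $C_0$ large. The other conditions of Lemma 6.1 also hold for large $C_0$. Let $g$, $\Phi$ and $\tau$ be as in that lemma.

*Step 2: Reduction to the automaton.* Given a kernel $H$ on $\mathcal Z$, put $K_1(y,\tilde y)=H(\Phi(y),\Phi(\tilde y))$, with value zero if either argument of $H$ is $*$.

Condition on $\mathcal F_\tau$, on the event $\{\tau\le p\}$. Let $N=n-\tau$ and $\xi_t=\varepsilon_{1,\tau+t}$, and define

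$$z_0=\Phi(Y_\tau),\qquad z_t=\delta(z_{t-1},\operatorname{sgn}\xi_t),\qquad A=[H(z_{s-1},z_{t-1})]_{s,t\le N}.$$

The $\xi_t$ are independent standard normal variables, $A$ is predictable, and the clock is deterministic. Since $2n_0\le N<8n_0$, each clock value occurs at most eight times, and the clock runs at least once from $0$ to $n_0-1$. Let $\mathcal T$ be the set of times of one such run.

On the event of Lemma 6.1, $\mathcal K$ is $A$ padded with zeros. It therefore suffices to prove the assertions for $A$, with a conditional probability $c_*$ that does not depend on $C_0$. The unconditional probability is then at least $c_*-6/M\ge c_*/2$.

*Step 3: Case (a).* Take orthonormal vectors $f_{j,B,l}$, indexed by a level $j$, a block $B$ of that level, and $l\le k$. If the clock of $z$ lies in the $l$th cell of $B$, set

$$v^j(z)\doteq\begin{cases}2^{-j/4}f_{j,B,l},&l\le k,\\[2pt] 2^{-j/4}k^{-3/4}\sum_{r\le k}s_{j,r}f_{j,B,r},&l>k.\end{cases}$$

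Let $v=\sum_jv^j$ and $H(z,\tilde z)=\langle v(z),v(\tilde z)\rangle$. Then $H(z,z)\le\sum_j2^{-j/2}\le3$.

Let $E_j$ and $\bar E_j$ be the $n_0\times n_0$ matrices indicating that two clock values share a cell, respectively a block, of level $j$. Then $|\langle v^j(z),v^j(\tilde z)\rangle|$ is at most the corresponding entry of $2^{-j/2}(E_j+k^{-1/2}\bar E_j)$. The partitions are nested, so for $i\le j$,

$$\operatorname{tr}(E_iE_j)=n_02^i,\qquad\operatorname{tr}(\bar E_i\bar E_j)=2kn_02^i.$$

It follows that, for every realization,

$$\|A\|^2\le Cn_0\sum_{i,j\le h}2^{-|i-j|/2}\le Cnh\doteq F^2.$$

Next put $S_t=\sum_{s\le t}\xi_sv(z_{s-1})$, so that $Z_t=\sum_j\langle S_{t-1},v^j(z_{t-1})\rangle$ in Lemma 4.4. The squared coefficients of the martingale $\langle S_t,f_{j,B,l}\rangle$ sum to at most

$$8\big(2^j2^{-j/2}+k2^j2^{-j/2}k^{-3/2}\big)\le16\cdot2^{j/2}.$$

Its $L^4$ norm is therefore at most $C2^{j/4}$. The triangle inequality gives $\|Z_t\|_4\le Chk^{1/4}$.

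Now let $t\in\mathcal T$. If the clock is in the first half of its block $B$ of level $j$, then $v^j(z_{t-1})$ is deterministic, and level $j$ contributes zero to $\mathbb EZ_t$.

If the clock is in the second half, then $s_{j,l}=\operatorname{sgn}\sum_{s\in Q_l}\operatorname{sgn}\xi_s$, where $Q_l\subset\mathcal T$ is the set of times of the $l$th cell of $B$. Consider $\mathbb E[s_{j,l}\langle S_{t-1},f_{j,B,l}\rangle]$. Summands of $S_{t-1}$ before $Q_l$ contribute zero, since $s_{j,l}$ is centered and independent of them. Summands after $Q_l$ contribute zero by the martingale property. By Khintchine's inequality, the rest is

$$2^{-j/4}\,\mathbb E\Big[s_{j,l}\sum_{s\in Q_l}\xi_s\Big]=2^{-j/4}\sqrt{2/\pi}\;\mathbb E\Big|\sum_{s\in Q_l}\operatorname{sgn}\xi_s\Big|\ge c2^{j/4}. \tag{5.1}$$

Thus each level contributes at least $ck^{1/4}$ to $\mathbb EZ_t$ at half of the times in $\mathcal T$, and $\sum_{t\in\mathcal T}\mathbb EZ_t\ge cnhk^{1/4}$. Lemma 4.4 applies with $\beta=hk^{1/4}$, and

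$$\beta\sqrt n=(kh^2)^{1/4}\sqrt{nh}\ge c(mJ)^{1/4}F.$$

*Step 4: Case (b).* Here there is a single block. If the clock of $z$ lies in cell $l\le k$ and that of $\tilde z$ lies in the second half, let $H(z,\tilde z)=H(\tilde z,z)$ be the register $s_{h,l}$ of $\tilde z$. Let $H=0$ when both clocks lie in the same half.

At times in the first half, $Z_t$ is a martingale sum with coefficients bounded by one. It has mean zero, and $\|Z_t\|_4\le C\sqrt n$. At times in the second half, $Z_t=\sum_{l\le k}s_{h,l}W_l$, where $W_l$ sums the earlier $\xi_s$ with clock in cell $l$. Hence $\|Z_t\|_4\le Ck2^{h/2}$. If such a time lies in $\mathcal T$, the computation (5.1) gives $\mathbb EZ_t\ge ck2^{h/2}$.

Lemma 4.4 applies with $\beta=k2^{h/2}\asymp\sqrt{kn}$, and $\beta\sqrt n\ge c\,m^{1/2}n$. ∎

**Proof of Theorem 3.2.** Apply Lemma 5.1 below, with $2w$ in place of $w$, to each coordinate $i$ and each threshold $2^{-r}F$ with $0\le r\le\lceil\log_2d\rceil$. The total failure probability is at most $d^2e^{-2w}\le e^{-u}$.

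If $\|\mathcal K\|\le F$, the smallest threshold $F_i\ge\|A_i\|$ satisfies $F_i\le2\|A_i\|+F/d$. Thus $\sum_iF_i^2\le10F^2$, and outside the failure event

$$\|\mathcal K\eta\|\le R\doteq C\Lambda(w)F.$$

Taking $C\ge2$, we also have $2\sqrt u\|\mathcal K\|_{\rm op}\le R$, because $\Lambda(w)\ge\sqrt u$. Lemma 4.1(a) completes the proof. ∎

**Proof of Corollary 3.3.** For $u\le\log(edn)$ we have $Jw^2\le4\log^3(edn)\le4m$. So $\Lambda(w)$ is at most $C(mJ)^{1/4}$, respectively $Cm^{1/2}$, and Theorem 3.2 gives the upper bounds.

For the lower bounds, fix an absolute $u\ge1$ such that $3e^{-u}$ is smaller than the probability in Theorem 3.1. This $u$ is allowed in (3.2) when $C_0$ is large, since $n\ge m\ge C_0$. Now take $b=F$, with $F=n$ in the symmetric case. ∎

### 5.2 An auxiliary concentration result and its proof

**Lemma 5.1.** *Suppose Assumptions G.1 and N.1 and either K.1 or K.2, with the corresponding $\Lambda$ from (3.1). Fix $i$, and write $A=A_i$ and $\xi=\eta_i$. For $F>0$ and $w\ge\log(en)$,*

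$$\mathbb P\big(\|A\xi\|>C\Lambda(w)F,\ \|A\|\le F\big)\le e^{-w}.$$

*Proof under Assumption K.2:* Rescale the kernel so that $F=1$. Put $q=\min\{n,\lceil\mathcal I+w\rceil\}$. Since $m\le q\le m+2w$, it suffices to bound $\|A\xi\|$ by

$$C\big((qJ)^{1/4}+(Jw)^{1/2}\big). \tag{5.2}$$

Cut $\{1,\dots,n\}$ into consecutive *slots* $G_1,\dots,G_N$ of length $q$, the last one possibly shorter. Let

$$j_*=\lfloor\log_2(16N)\rfloor\le CJ,\qquad\rho_j=(2^jq)^{-1/2},\quad0\le j\le j_*.$$

*Step 1: A good event.* Write $A$ as the Gram matrix of the vectors $v_t=K_i(Y_{t-1},\cdot)$ in the reproducing kernel Hilbert space of $K_i$. All scalar quantities below are Borel functions of the kernel values and the noise.

For an interval $B$ of times, put $V_B=\sum_{t\in B}v_t\otimes v_t$. Lemma 4.3, applied to $\{v_t\}_{t\in B}$ with $\rho=\rho_j$, gives a decomposition

$$\sum_{t\in B}\xi_tv_t=S^\flat_{B,j}+S^\sharp_{B,j}$$

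into two sums with predictable coefficients. For a later interval $B^+$, let $U(B,B^+,j)$ be the least $U\ge0$ such that

$$\big\|V_{B^+}^{1/2}S^\flat_{B,j}\big\|^2\le2\|A_{B^+B}\|^2+6\rho_j\|A_{B^+}\|_{\rm op}\,U. \tag{5.3}$$

Informally, $U$ measures how much memory of $B$ is used in $B^+$. Call a family of at most $j_*+1$ triples $(B,B^+,j)$ *admissible* if its intervals $B$ are disjoint and there is a $t_0$ such that every $B$ lies in $[1,t_0]$ and every $B^+$ lies in $(t_0+p,n]$.

We claim that, outside an event of probability at most $e^{-w}$, the condition $\|A\|\le1$ implies

$$\xi_B'A_B\xi_B\le2\operatorname{tr}A_B+Cw(\|A_B\|_{\rm op}+1/n)\quad\text{for all }B, \tag{5.4}$$

$$\|S^\sharp_{B,j}\|^2\le8\operatorname{tr}\chi_{\rho_j}(A_B)+Cw(\|A_B\|_{\rm op}+1/n)\quad\text{for all }B,j, \tag{5.5}$$

$$\Big(\sum_{t\ge r}A_{st}\xi_t\Big)^2\le Cw\Big(\sum_tA_{st}^2+1/n\Big)\quad\text{for all }s\le r, \tag{5.6}$$

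$$\sum U(B,B^+,j)\le C(\mathcal I+Jw)\quad\text{for every admissible family.} \tag{5.7}$$

The first three bounds follow from (4.1) with $u=Cw$, Lemma 4.3 and a union bound. For (5.6), the matrix used in (4.1) is $[A_{st}A_{s\tilde t}]_{t,\tilde t\ge r}$, which is predictable of rank at most one.

For (5.7), fix an admissible family and its $t_0$. Work under the measure $\widetilde{\mathbb P}$ of Lemma 4.2 and condition on $\Xi^+$, which fixes every $V_{B^+}$. The left side of (5.3) is then the quadratic form of the predictable matrix $[\langle v_s^\flat,V_{B^+}v_t^\flat\rangle]_{s,t\in B}$. By Lemma 4.3, its trace is at most $\operatorname{tr}(V_{B^+}V_B)=\|A_{B^+B}\|^2$, and its operator norm is at most $\rho_j\|A_{B^+}\|_{\rm op}$. Lemma 4.1(b) gives

$$\widetilde{\mathbb E}\big[e^{U/2}\mid\Xi^+,\mathcal F_{\min B-1}\big]\le2.$$

Each $U$ is determined by $\Xi^+$ and $\mathcal F_{\max B}$, and the intervals $B$ are disjoint. Successive conditioning and Lemma 4.2 therefore yield

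$$\mathbb E\exp\Big(\tfrac12\sum U\Big)\le e^{\mathcal I}\,2^{j_*+1}.$$

The factor $e^{\mathcal I}$ appears only once for the whole family. There are at most $(Cn^5)^{j_*+1}$ admissible families, so Markov's inequality and a union bound prove (5.7).

The rest of the argument is deterministic. We assume $\|A\|\le1$ and (5.4)–(5.7).

*Step 2: Reduction to the distant past.* Write $A=A^0+L+L'$, where $L$ keeps the entries $A_{ts}$ with $s\in G_r$, $t\in G_l$ and $l\ge r+2$.

The restriction of $A^0\xi$ to $G_r$ is a subvector of $A_B\xi_B$, where $B$ is the union of $G_r$ and its neighboring slots. By (5.4) and $\operatorname{tr}A_B\le\sqrt{3q}\,\|A_B\|$,

$$\|A_B\xi_B\|^2\le\|A_B\|_{\rm op}\,\xi_B'A_B\xi_B\le C(\sqrt q+w)\|A_B\|^2+Cw/n.$$

Summing over $r$ gives $\|A^0\xi\|^2\le C(\sqrt q+w)$. By (5.6), $\|L'\xi\|^2\le Cw$. It remains to bound $\|L\xi\|$. We may assume $N\ge3$, since otherwise $L=0$. Then $q\ge\mathcal I+w\ge p+J$.

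*Step 3: A partition adapted to $L\xi$.* Choose a unit vector $x$ with $\|L\xi\|=x'L\xi$. Define $0=\zeta_0<\dots<\zeta_N=1$ by

$$\zeta_r-\zeta_{r-1}=\tfrac12\big(\|x_{G_r}\|^2+1/N\big).$$

Put $z_r=\zeta_{r+1}$ for $r\le N-2$, and $y_l=(\zeta_{l-1}+\zeta_l)/2$ for $l\le N$. Then $z_r<y_l$ if and only if $l\ge r+2$.

Consider pairs $(D,D^+)$ of half-open dyadic intervals of the same length $2^{-j}$ such that $D^+$ lies to the right of $D$, the two are not adjacent, and their parents are adjacent. The squares $D\times D^+$ partition $\{(z,y):0\le z<y<1\}$; this is the Whitney decomposition. In each pair, $D^+$ is $D$ shifted by $2\cdot2^{-j}$ or $3\cdot2^{-j}$. Associate with the pair the time intervals

$$B=\bigcup_{z_r\in D}G_r,\qquad B^+=\bigcup_{y_l\in D^+}G_l.$$

Let $\mathcal P_j$ be the set of pairs of level $j$ for which both are nonempty. The rectangles $B^+\times B$ partition the positions kept in $L$. Moreover $|\mathcal P_j|\le2^{j+1}$, and each dyadic interval occurs at most twice in each role.

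Fix a pair in $\mathcal P_j$ and a point $z_r\in D$. Every slot $G_l\subset B^+$ satisfies

$$z_r\le\zeta_{l-1}<\zeta_l\le2y_l-z_r<z_r+8\cdot2^{-j}.$$

Hence $\|x_{B^+}\|^2\le16\cdot2^{-j}$ and $j\le j_*$.

Below, $\sum$ denotes the sum over all $j$ and all pairs in $\mathcal P_j$, and $U=U(B,B^+,j)$. We have $\|A_{B^+B}\xi_B\|=\|V_{B^+}^{1/2}(S^\flat_{B,j}+S^\sharp_{B,j})\|$. So (5.3) gives

$$\|L\xi\|\le4\sum2^{-j/2}\|A_{B^+B}\xi_B\|\le C(T_1+T_2+T_3),$$

where

$$T_1=\sum2^{-j/2}\|A_{B^+B}\|,\quad T_2=\sum\big(2^{-j}U\rho_j\|A_{B^+}\|_{\rm op}\big)^{1/2},\quad T_3=\sum2^{-j/2}\|A_{B^+}\|_{\rm op}^{1/2}\|S^\sharp_{B,j}\|.$$

*Step 4: The levels share the memory.* We show that

$$\sum2^{-j}U\le C(q+Jw). \tag{5.8}$$

For $a\in[0,1)$, select the pairs with $\frac32\cdot2^{-j}\le a-\inf D<2\cdot2^{-j}$. At each level at most one $D$ qualifies, and

$$D\subset(a-2^{1-j},\,a-2^{-1-j}),\qquad D^+\subset(a,1).$$

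Thus the selected intervals $D$ from different levels of equal parity are disjoint.

Let $G_r$ be the last slot in any selected $B$. Every slot $G_l$ in any selected $B^+$ has $y_l>a>z_r$, so $l\ge r+2$. The slot $G_{r+1}$, of length $q\ge p$, therefore separates all selected $B$ from all selected $B^+$.

Sorting by the parity of $j$ and by the two possible shifts splits the selected pairs into at most four admissible families. By (5.7), their values of $U$ sum to at most $C(q+Jw)$. A pair of level $j$ is selected for a set of $a$ of measure $2^{-j-1}$. Integrating over $a$ proves (5.8).

*Step 5: The levels share the spectrum.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A$, continued by zeros. Leading eigenvectors of disjoint principal submatrices are orthogonal. So, by Ky Fan's maximum principle, the operator norms of at most $2^j$ such submatrices sum to at most $\mu_1+\dots+\mu_{2^j}$. Since $\sum_k\mu_k^2\le1$,

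$$\sum2^{-j/2}\big(\|A_B\|_{\rm op}+\|A_{B^+}\|_{\rm op}\big)\le C\sum_{k\le16N}\frac{\mu_k}{\sqrt k}\le C\sqrt J. \tag{5.9}$$

Next apply the first inequality in (4.2) to the eigenvectors of the disjoint submatrices $A_B$ of one level. The $\rho_j$ form a geometric sequence and $\rho\chi_\rho(\mu)\le\min\{\rho\mu,\mu^3/\rho\}$. Therefore

$$\sum2^{-j/2}\operatorname{tr}\chi_{\rho_j}(A_B)\le2\sqrt q\sum_k\sum_{j\le j_*}\rho_j\chi_{\rho_j}(\mu_k)\le C\sqrt q\sum_k\mu_k^2\le C\sqrt q. \tag{5.10}$$

*Step 6: Conclusion.* We apply the Cauchy–Schwarz inequality to each of $T_1,T_2,T_3$. The rectangles $B^+\times B$ are disjoint, so

$$T_1^2\le\|A\|^2\sum2^{-j}\le CJ.$$

By (5.8), (5.9) and $J\le q$,

$$T_2^2\le C(q+Jw)\,q^{-1/2}\sqrt J\le C\big(\sqrt{qJ}+Jw\big).$$

By (5.5), (5.9), (5.10) and $\sum2^{-j/2}/n\le C$,

$$T_3^2\le C\sqrt J\sum2^{-j/2}\|S^\sharp_{B,j}\|^2\le C\sqrt J\big(\sqrt q+w\sqrt J\big).$$

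Together with Step 2, these bounds give (5.2). ∎

*Proof under Assumption K.1:* Again take $F=1$, and put $a_t^2=\sum_sA_{st}^2+1/n$. Split $(A\xi)_t$ into the sums over $s<t-p$, over $t-p\le s<t$, and over $s\ge t$. Outside an event of probability at most $e^{-w}$, the condition $\|A\|\le1$ implies all of the following bounds.

For the first sum, when it is nonempty, use Lemma 4.2 with $t_0=t-p-1$. Under $\widetilde{\mathbb P}$ and given $\Xi^+$, the state $Y_{t-1}$ is fixed, so the coefficients are predictable. Then (4.1), with $u=\mathcal I+Cw$, bounds the square of this sum by $C(\mathcal I+w)a_t^2$.

The square of the second sum is at most $a_t^2\sum_{t-p\le s<t}\xi_s^2\le(2p+Cw)a_t^2$, by Lemma 4.1(b). The square of the third is at most $Cwa_t^2$ by (5.6), whose proof did not use positivity.

Summing over $t$ gives $\|A\xi\|^2\le C(\mathcal I+w)$. We also have $\|A\xi\|^2\le\|\xi\|^2\le2n+Cw$. Hence $\|A\xi\|^2\le C(m+w)$. ∎

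## 6 Simulation of automata and its proof

The model (1.1) can store information only in a sliding window corrupted by noise. We therefore transmit the state of the automaton repeatedly with an error-correcting code. A start-up rule makes the construction work from every initial state.

**Lemma 6.1.** *There are absolute constants $c_1,M_1>0$ with the following property. Suppose Assumption N.1 with $\sigma=1$, and let $M\ge M_1$, $n\ge p$ and $\mathcal I\ge\log n$. Let $(\mathcal Z,\delta)$ be an automaton with $\log|\mathcal Z|\le c_1\mathcal I$. Then there are a function $g$ satisfying Assumption G.1 and a Borel map $\Phi:\mathbb R^{dp}\to\mathcal Z\cup\{*\}$ such that, for every law of $Y_0$, with probability at least $1-3/M$,*

$$\tau\doteq\inf\{t\ge0:\Phi(Y_t)\ne*\}\le p\qquad\text{and}\qquad\Phi(Y_t)=\delta\big(\Phi(Y_{t-1}),\operatorname{sgn}\varepsilon_{1,t}\big)\ \text{ for }\tau<t\le n.$$

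*Proof:* Put $\ell=\lceil p/2\rceil$ and $\theta=dM$. In this proof, a window $y=(y_1,\dots,y_p)\in(\mathbb R^d)^p$ is listed from oldest to newest.

*Step 1: A code.* A *letter* is a pair $(r,z)$ of a phase $r\in\{1,\dots,\ell\}$ and a label $z\in\mathcal Z$. The *frame* with label $z$ is the string $(1,z),\dots,(\ell,z)$. A *word* is a string of $p$ consecutive letters from a concatenation of frames. There are at most $p|\mathcal Z|^3$ words, and each contains a complete frame because $p\ge2\ell-1$. The *header* of a word consists of the phase of its last letter and the label of its last complete frame.

We claim that there is a map $\gamma$ from letters to $[-M,M]^d$ which, applied letter by letter, satisfies

$$\|\gamma(\mathbf a)-\gamma(\tilde{\mathbf a})\|^2>8\theta p\quad\text{for all words }\mathbf a,\tilde{\mathbf a}\text{ with different headers.} \tag{6.1}$$

Choose the values of $\gamma$ independently and uniformly. Two words with different headers differ at each of some $\ell$ consecutive positions. Neither word repeats a letter within these positions. So each of the $\ell$ pairs of letters shares a letter with at most two others, and at least $\ell/3$ of the pairs are mutually disjoint.

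Thus $\gamma(\mathbf a)-\gamma(\tilde{\mathbf a})$ has at least $dp/6$ independent coordinates $W$ with density at most $1/(2M)$. Each satisfies $\mathbb Ee^{-W^2/M}\le M^{-1/2}$. By Markov's inequality and a union bound, (6.1) fails with probability at most

$$p^2|\mathcal Z|^6e^{8dp}M^{-dp/12}.$$

This is less than one for $c_1=1/200$ and large $M_1$. Fix a $\gamma$ satisfying (6.1).

*Step 2: Decoding.* Call a window *small* if, for every $k\le p$, its last $k$ entries have total squared norm at most $\theta(k+p)$. To *read* an entry means to feed the sign of its first coordinate to the automaton. A word $\mathbf a$ *explains* $y$ if both of the following hold:

1. The residual $y-\gamma(\mathbf a)$ is small.
2. If $\mathbf a$ ends with an incomplete frame, the label of that frame is the state reached from the label of the last complete frame by reading the residual along that complete frame.

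A small window has squared norm at most $2\theta p$. By (6.1), all words explaining $y$ have the same header. By condition 2, they then agree from the start of the last complete frame onward.

For explained $y$, let $\Phi(y)$ be the state reached from the label of the last complete frame by reading the residual from the start of that frame to the end of the window. Put $g(y)=\gamma(a^+)$, where $a^+$ is the next letter of the incomplete frame if there is one, and $a^+=(1,\Phi(y))$ otherwise.

Suppose $\mathbf a$ explains $Y_{t-1}$. Delete its first letter and append $a^+$. The residual of $Y_t$ for this new word is the old residual with its first entry deleted and $\varepsilon_t$ appended. Condition 2 is preserved by the choice of $a^+$. Hence

$$\text{if the new residual is small, then }\ \Phi(Y_t)=\delta\big(\Phi(Y_{t-1}),\operatorname{sgn}\varepsilon_{1,t}\big). \tag{6.2}$$

*Step 3: Start-up.* Fix a word $\mathbf b=(b_1,\dots,b_p)$ that ends with a complete frame. Let $k(y)$ be the largest $k\in\{0,\dots,p\}$ such that

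$$\sum_{s\le l}\|y_{p-k+s}-\gamma(b_s)\|^2\le\theta l\qquad\text{for all }l\le k.$$

If $k(y)=p$, then $\mathbf b$ explains $y$. For unexplained $y$, we may therefore set $\Phi(y)=*$ and $g(y)=\gamma(b_{k(y)+1})$. This completes the definition of the Borel maps $g$ and $\Phi$.

*Step 4: The probability estimate.* Consider the following three events:

- $\Omega_1$: $\ \sum_{s=1}^k\|\varepsilon_s\|^2\le\theta k$ for all $k\ge1$.
- $\Omega_2$: either $\tau=\infty$, or $\sum_{s=1}^k\|\varepsilon_{\tau+s}\|^2\le\theta k$ for all $k\ge1$.
- $\Omega_3$: any $p$ consecutive vectors among $\varepsilon_1,\dots,\varepsilon_n$ have total squared norm at most $\theta p$.

Doob's inequality for the reversed martingale of sample means gives $\mathbb P(\Omega_1^c)\le d/\theta=1/M$. The same bound holds for $\Omega_2^c$, because $\tau$ is a stopping time. For large $M_1$, a Chernoff bound and $n\le e^{\mathcal I}$ give

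$$\mathbb P(\Omega_3^c)\le n2^{dp/2}e^{-dpM/4}\le e^{-\mathcal I}\le1/M.$$

The definition of $k(\cdot)$ always gives $k(Y_t)\le k(Y_{t-1})+1$. On $\Omega_1$, induction then shows that $k(Y_t)=k(Y_0)+t$ for $t\le\tau$. Hence $\tau\le p$.

Now work on $\Omega_1\cap\Omega_2\cap\Omega_3$. Start from a word explaining $Y_\tau$ and update it as in Step 2. At a time $t\in(\tau,n]$, consider the last $k$ entries of the residual. If $k\le t-\tau$, they are noise vectors, and their total squared norm is at most $\theta p$ by $\Omega_3$. Otherwise, $\Omega_2$ and the smallness of the residual at time $\tau$ bound the total by

$$\theta(t-\tau)+\theta\big(k-(t-\tau)+p\big)=\theta(k+p).$$

The residual therefore stays small, and (6.2) applies inductively up to time $n$. ∎
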